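# Locally Controllable Dynamics at the Disturbance Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In online control with weakly locally controllable dynamics, the learner can move the state by a fraction $\rho$ of its distance to the boundary. Brown, Papadimitriou, and Roughgarden (2024) showed that disturbances of total size $E$ permit regret $O(\sqrt T+E)$ when their relative size is bounded strictly below $\rho/(1+\rho)$, and force linear regret above this threshold. We ask what happens at the threshold, and determine the minimax regret up to constants there and on both sides of it. On every polytope of dimension at least two, the regret at the threshold passes through three phases as $E$ grows: $\sqrt{ET}$, then $E^{1/5}T^{3/5}$, then $E\log(2+T/E)$. At relative distance $\alpha$ below the threshold, the coefficient of $\sqrt T$ improves from the known $\alpha^{-1/2}$ to the optimal $\alpha^{-1/4}$. Our upper bounds hold on every convex body, with no explicit dependence on dimension. They use a maneuver that moves along the boundary even when the adversary can cancel all inward motion. We also show that the first two phases disappear on the Euclidean ball, and that at the threshold no algorithm attains the optimal rates on polytopes without knowing $E$.

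## 1 Introduction

A leader who interacts repeatedly with an adaptive agent often has little influence over an agent whose behavior is already extreme. Brown, Papadimitriou, and Roughgarden (2024), henceforth BPR, capture this through *weak local controllability*. The agent's state lies in a convex body, and in one round the leader can move it by $\rho$ times its *depth*, meaning its distance to the boundary. This condition covers problems in performative prediction, recommendation, and pricing, and it gives $O(\sqrt T)$ regret for convex losses.

BPR also let an adversary displace the state in each round by up to $(1-\alpha)\frac{\rho}{1+\rho}$ times its depth, subject to a total budget $E$. For $\alpha>0$ they obtain regret $O(\sqrt{T/(\alpha\rho)}+E)$. For any fixed $\alpha<0$ they show that a constant budget forces linear regret. Neither result covers $\alpha=0$. This case has a natural meaning: it is the largest radius within which every disturbance can be undone in one round. The learner can hold its position, but the adversary can prevent it from gaining any depth.

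We resolve this case and the whole transition around it. Let $\alpha_+=\max\{\alpha,0\}$ and $\alpha_-=\max\{-\alpha,0\}$. Let $\tau=\min\{T,1/\alpha_+\}$, so that $\tau=T$ when $\alpha\le0$. Define

$$
U=\sqrt T+E\log\Big(2+\frac{\tau}{E}\Big)+\alpha_-ET,
$$

$$
W=\min\Big\{\sqrt{ET},\ \ (\tau ET)^{1/3},\ \ E^{1/5}T^{3/5},\ \ \tau^{1/4}\sqrt T\Big\}.
$$

**Theorem 1 (Minimax Regret).** *Fix $\rho\in(0,1]$ and a convex body $\mathcal Y$. Uniformly over $1\le E\le T$ and $|\alpha|\le 1/2$, every $\rho$-locally controllable instance on $\mathcal Y$ admits a deterministic algorithm with regret $O(\min\{T,U+W\})$. If $\mathcal Y$ has dimension at least two and has a facet, there is an instance on $\mathcal Y$ for which every algorithm, randomized or not, has worst-case expected regret $\Omega(\min\{T,U+W\})$.*

The theorem has the following consequences on polytopes.

- **At the threshold.** For $\alpha=0$, sublinear regret is possible exactly when $E=o(T)$, with these rates:

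| Budget | Minimax regret |
|---|---|
| $1\le E\le T^{1/3}$ | $\Theta(\sqrt{ET})$ |
| $T^{1/3}\le E\le T^{3/4}(\log T)^{-5/4}$ | $\Theta(E^{1/5}T^{3/5})$ |
| $T^{3/4}(\log T)^{-5/4}\le E\le T$ | $\Theta(E\log(2+T/E))$ |

- **Below the threshold.** Regret is $O(\alpha^{-1/4}\sqrt T+\alpha^{-1}+E)$. The exponent $1/4$ is optimal, since the minimax regret is $\Theta(\alpha^{-1/4}\sqrt T)$ when $E=\sqrt T$ and $\alpha\ge T^{-4/5}$.
- **Above the threshold.** Sublinear regret is possible exactly when $E=o(\min\{T,1/|\alpha|\})$.

These rates arise because depth can be traded for sideways motion at a quadratic price. At depth $d$, a sideways step of length $s$ costs about $s^2/d$ in depth. A learner who is pushed outward for $L$ rounds can therefore travel at speed $d/\sqrt L$ and keep a constant fraction of its depth.

This gives an informal account of $W$. A learner with regret $N$ must be willing to sit at depth $d=N/T$ and to move at speed $1/N$. The adversary can then afford $H=E/d$ rounds of pushing, and can hold the learner at that depth for about $L=\min\{H,\tau\}$ rounds at a time. The learner can wait out the pushes if $LH\lesssim N^2$, and can slide through them if $L\lesssim(dN)^2$. The two responses and the two values of $L$ give the four terms of $W$.

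Section 2 introduces the model and the sliding maneuver. Section 3 gives an algorithm for each response, and Section 4 gives the lower bounds. We do not optimize the dependence on $\rho$.

### 1.1 Related Work

**Online control.** The closest work is BPR, whose Theorem 2 is to our knowledge the best previous result for this model. We use their idea of tracking an undisturbed trajectory, and their adversary that pushes toward the nearest boundary point. Work on nonstochastic control (Agarwal et al., 2019; Xu, 2026) compares against policies that face the same disturbances as the learner. Work on state constraints, such as Li, Das, and Li (2021), assumes a strictly safe policy. Our concern is the regime in which the learner's margin over the adversary vanishes.

**Online learning with limited movement.** Chen et al. (2020) and Wang et al. (2021) give tight bounds under budgets on the number of switches and on path length. Our lower bound for $W$ selects the signs of its losses by a blocked version of the rule of Chen et al. In our setting the movement limit depends on where the learner stands, and the adversary must pay to enforce it. Our algorithms use mini-batching (Arora, Dekel, and Tewari, 2012) and barrier regularization (Abernethy, Hazan, and Rakhlin, 2008).

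**Pursuit and corruption.** Trading first-order motion for a second-order loss of room is the idea behind Besicovitch's solution of the lion-and-man problem (Littlewood, 1953). We need such a trade on arbitrary convex bodies, including across their edges. The impossibility of adapting to an unknown budget has an analogue for corrupted bandits (Bogunovic et al., 2021).

## 2 Model and Preliminaries

Let $\mathcal B_s(y)$ be the closed Euclidean ball of radius $s$ around $y$. The state space $\mathcal Y\subset\mathbb R^n$ is compact and convex, with $\mathcal B_r(0)\subseteq\mathcal Y\subseteq\mathcal B_1(0)$. Let $h$ be its support function and $\gamma$ its gauge. We use two measures of depth:

$$
\pi(y)=\min_{\|\nu\|=1}\big(h(-\nu)+\langle\nu,y\rangle\big),\qquad \delta(y)=1-\gamma(y).
$$

Both are concave on $\mathbb R^n$, with Lipschitz constants $1$ and $1/r$ respectively. On $\mathcal Y$, the function $\pi$ is the distance to the boundary and $r\delta\le\pi\le\delta$. "Depth" alone refers to $\pi$.

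The known dynamics $D:\mathcal X\times\mathcal Y\to\mathcal Y$ are *$\rho$-locally controllable* if every point of $\mathcal B_{\rho\pi(y)}(y)$ equals $D(x,y)$ for some action $x$. Start from $y_0=\hat y_0=w_0=0$. In round $t$ the learner selects $x_t$, which gives the *nominal state* $\hat y_t=D(x_t,y_{t-1})$. The adversary then sets $y_t=\hat y_t+w_t$, subject to

$$
\|w_t\|\le(1-\alpha)\kappa\,\pi(\hat y_t),\qquad \kappa=\frac{\rho}{1+\rho},\qquad \sum_{t=1}^T\|w_t\|\le E.
$$

A convex 1-Lipschitz loss $f_t$ is then revealed. The regret is

$$
\mathrm{Reg}_T=\sum_{t=1}^Tf_t(y_t)-\min_{y\in\mathcal Y}\sum_{t=1}^Tf_t(y).
$$

The adversary may be adaptive. The learner knows $T\ge4$, $E\in[1,T]$, and $\alpha\in[-1/2,1/2]$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $r$ and $\rho$.

### 2.1 Safe Steps

Before round $t$ the learner can compute its *slack* $\sigma_t$ and its *deficit* $\xi_t$:

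$$
\sigma_t=\rho\,\pi(\hat y_{t-1})-(1+\rho)\|w_{t-1}\|,\qquad \xi_t=\max\{-\sigma_t,0\}.
$$

These satisfy

$$
\sigma_t\ge\alpha\rho\,\pi(\hat y_{t-1}),\qquad \sum_t\xi_t\le2\alpha_-E. \tag{1}
$$

The first bound restates the constraint on $w_{t-1}$. For the second, $\sigma_t<0$ implies $\xi_t\le\alpha_-\rho\,\pi(\hat y_{t-1})\le2\alpha_-\|w_{t-1}\|$.

To *request* a step $a$ means to choose $\hat y_t$ as the point of $\mathcal B_{\rho\pi(y_{t-1})}(y_{t-1})$ nearest to $\hat y_{t-1}+a$. As in BPR, finding the corresponding action takes one call to an optimization oracle for $D$.

**Lemma 1 (Safe Steps).** *Let $z=\hat y_{t-1}$ have positive depth. Call a step $a$ safe if*

$$
\text{(i)}\ \ \|a\|\le\max\{\sigma_t,0\}\qquad\text{or}\qquad\text{(ii)}\ \ \pi(z-a/\rho)\ge\pi(z)+\frac{2\|a\|^2}{\rho^3\pi(z)}.
$$

*Requesting a safe step gives $\|\hat y_t-(z+a)\|\le\xi_t$.*

For $\alpha\ge0$, safe steps are therefore executed exactly. Condition (i) is the slack argument of BPR. Condition (ii) permits motion even when there is no slack.

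### 2.2 Sliding Along the Boundary

Let $z_0$ be the current nominal state, with depth $d>0$. Call a unit vector $o$ *outward* if $\pi(z+so)\le\pi(z)-rs/2$ for all $z\in\mathcal B_d(z_0)$ and $s\ge0$.

The maneuver $\mathrm{Slide}(v,o,B)$ carries out a displacement $v$ in $B$ rounds, up to a multiple of $o$. Set $b=v/B$ and $m=100\|b\|^2/(r^2\rho^3d)$. At each nominal state $z$, request the step $b+\lambda(z)o$, where $\lambda(z)$ solves

$$
\pi\big(z-(b+\lambda o)/\rho\big)=\pi(z)+m,\qquad|\lambda|\le4\|b\|/r. \tag{2}
$$

**Lemma 2 (Sliding).** *Suppose that $o$ is outward, that $\|v\|\le r^2\rho^3d/100$, and that the total deficit $\Xi$ over the $B$ rounds is at most $d/4$. Then (2) has a unique solution in each round, and each request is safe and has norm at most $5\|b\|/r$. The final nominal depth differs from $d$ by at most $C(\|v\|/B+\Xi)$.*

Lemma 2 requires no smoothness of $\mathcal Y$. A single step across a kink of $\pi$ can lose depth of order $\|b\|$, but these losses telescope. Both lemmas are proved in Appendix A.

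## 3 No-Regret Algorithms Near the Threshold

Each algorithm takes a target regret $Q\ge U$ and sets $\epsilon=MQ/T$, where $M$ is a sufficiently large constant depending on $r$ and $\rho$. We assume $\epsilon<1/2$, since otherwise the trivial bound $2T$ is already $O(Q)$. By (1), the total deficit is at most $2\epsilon/M$. The upper bound of Theorem 1 follows by running whichever algorithm has the smaller guarantee.

### 3.1 Waiting Out Disturbances

The first algorithm follows online gradient descent (OGD) with a delay $k_t$. When it is pushed, it lets the delay grow and spends any available slack on moving toward the origin. This makes further pushing more expensive.

> **Algorithm 1: RetreatOCO**
>
> Set $\eta=1/Q$, $\beta=\alpha_+\epsilon/M$, $k_0=0$, and $q_0=0$. Let $u_0=u_1=0,u_2,\dots$ be the iterates of OGD on $(1-\epsilon)\mathcal Y$ with step size $\eta$. In round $t$:
>
> 1. If $\sigma_t<\rho\,\pi(\hat y_{t-1})/2$, set $k_t=k_{t-1}+1$. Otherwise set $k_t=\max\{k_{t-1}-1,0\}$.
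> 2. Set $q_t=\max\{1-\beta k_t,0\}\,u_{t-k_t}$ and request the step $q_t-q_{t-1}$.

**Theorem 2.** *With $Q=U+\min\{\sqrt{ET},(\tau ET)^{1/3}\}$, RetreatOCO has regret $O(Q)$.*

The proof is given in Appendix B.

### 3.2 Sliding Through Disturbances

Sliding can follow a target along the boundary, but it cannot follow a target that moves inward. We therefore choose targets by Follow the Regularized Leader (FTRL), with a barrier that makes their depth change slowly. Define $\Phi$ on $(0,1]$ by

$$
\Phi(1)=\Phi'(1)=0,\qquad\Phi''(x)=\frac{M}{x\,(x/E+1/\tau)}.
$$

This function is convex and nonincreasing. Its supremum is $\int_0^1x\Phi''(x)\,dx=ME\log(1+\tau/E)$.

The algorithm runs in stages and maintains a *plan* $q$. At the start of a stage, $q$ is reset to the nominal state, and afterwards each requested step is added to it. To *pursue* $p$ for one round means to request the step from $q$ toward $p$ of length $\min\{\|p-q\|,\max\{\sigma_t,0\}\}$.

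> **Algorithm 2: SlidingOCO**
>
> Set $\eta=1/(MQ)$, $B=\lceil MQ^2/T\rceil$, $G_1=0$, and $\mu_0=1$. In stage $j=1,2,\dots$:
>
> 1. Let $p_j$ minimize $\langle G_j,p\rangle+\|p\|^2/(2\eta)+\Phi(\delta(p))$ over $(1-\epsilon)\mathcal Y$. Write $\delta_j=\delta(p_j)$.
> 2. If $\delta_j>r^2/64$ (a *deep* stage), pursue $p_j$ until $q=p_j$ and at least $2B$ rounds have passed. Set $\mu_j=1$.
> 3. Otherwise (a *shallow* stage), run $\mathrm{Slide}(v_j,\,p_j/\|p_j\|,\,B)$ with $v_j=\mu_{j-1}p_j-q$. Then pursue $p_j$ for $B$ rounds, and define $\mu_j$ by $q=\mu_jp_j$.
> 4. Form $G_{j+1}$ by adding to $G_j$ a subgradient of $f_t$ at $p_j$ for each of the first $2B$ rounds of the stage.

**Theorem 3.** *With $Q=U+\min\{E^{1/5}T^{3/5},\tau^{1/4}\sqrt T\}$, SlidingOCO has regret $O(Q)$.*

### 3.3 Curved State Spaces

On the ball, a target close to the boundary also moves slowly along it, and the term $W$ is no longer needed.

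**Proposition 1.** *Let $\mathcal Y=\mathcal B_1(0)$ and $\alpha=0$, and put $E'=\max\{E,\sqrt T\}$. Run with budget $E'$ and $Q=\sqrt T+E'\log(2+T/E')$, SlidingOCO has regret $O(E'\log(2+T/E'))$.*

By Theorem 4 below, this is optimal for $E\ge\sqrt T$ and within a logarithmic factor otherwise. At $E=\sqrt T$, for example, the minimax regret is $\Theta(\sqrt T\log T)$ on a disk and $\Theta(T^{7/10})$ on a square. We do not determine the exact rate for other bodies without facets. Theorem 3 and Proposition 1 are proved in Appendix C.

## 4 Lower Bounds

Throughout this section the dynamics are $D(x,y)=y+\rho\,\pi(y)x$, with $\mathcal X=\mathcal B_1(0)$. Our adversaries choose $f_t$ before seeing $x_t$, and the bounds apply to randomized algorithms. The proofs are in Appendix D.

### 4.1 Arbitrary State Spaces

A learner that approaches the boundary too early can be held there cheaply while the losses change. This accounts for the logarithm in $U$ and for the term $\alpha_-ET$.

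**Theorem 4.** *On every $\mathcal Y$, every algorithm can be forced to incur expected regret $\Omega(\min\{T,U\})$.*

### 4.2 State Spaces with a Facet

We say that $\mathcal Y$ *has a facet* if $n\ge2$ and $\mathcal Y\cap\mathcal B_{6\ell}(p)$ is a half-ball centered at $p$, for some boundary point $p$ and some $\ell\in(0,1]$. Every polytope of dimension at least two qualifies. Constants in the remaining results may also depend on $\ell$.

**Theorem 5.** *If $\mathcal Y$ has a facet, every algorithm can be forced to incur expected regret $\Omega(W)$.*

Theorems 4 and 5 together give the lower bound of Theorem 1.

### 4.3 Unknown Budgets

For fixed $\alpha>0$, the algorithm of BPR does not need to know $E$. At the threshold this knowledge is necessary.

**Proposition 2.** *Let $\mathcal Y$ have a facet and let $\alpha=0$. Suppose an algorithm has expected regret at most $N$ whenever there are no disturbances, where $\sqrt T\le N\le cT$. Then a budget of $E$ can force it to incur expected regret $\Omega(\min\{ET/N,\,T^2/N^2\})$.*

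In particular, any algorithm with $O(\sqrt T)$ undisturbed regret suffers linear regret at $E=\sqrt T$, where the minimax regret is $\Theta(T^{7/10})$.

## A Omitted Proofs for Section 2

**Proof of Lemma 1.** Write $d=\pi(z)$. Let $w$ be $w_{t-1}$, shortened if necessary to have norm at most $\kappa d$. Then $\|w-w_{t-1}\|=\xi_t/(1+\rho)$. The expression $\|a-w\|-\rho\,\pi(z+w)$ is $(1+\rho)$-Lipschitz in $w$, so it suffices to prove

$$
\|a-w\|\le\rho\,\pi(z+w). \tag{3}
$$

Under (i) we have $\|a\|\le\rho d-(1+\rho)\|w\|$, and (3) follows from $\pi(z+w)\ge d-\|w\|$.

Under (ii), take any unit vectors $e$ and $\nu$. Put $\theta=\|e-\nu\|$ and $\pi_\nu(y)=h(-\nu)+\langle\nu,y\rangle$. We have

$$
\|e+\rho\nu\|=\sqrt{(1+\rho)^2-\rho\theta^2}\le1+\rho-\kappa\theta^2/2.
$$

Using $\|w\|\le\kappa d$, then maximizing over $\theta$, and then using $\kappa\ge\rho/2$ and (ii), we obtain

$$
\begin{aligned}
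\langle e,a\rangle-\langle e+\rho\nu,w\rangle
&\le\langle\nu,a\rangle+\theta\|a\|+\rho d-\kappa^2d\,\theta^2/2\\
&\le\langle\nu,a\rangle+\rho d+\frac{\|a\|^2}{2\kappa^2d}\\
&\le\langle\nu,a\rangle+\rho\,\pi_\nu(z-a/\rho)\;=\;\rho\,\pi_\nu(z).
\end{aligned}
$$

Thus $\langle e,a-w\rangle\le\rho\,\pi_\nu(z+w)$. Maximizing over $e$ and minimizing over $\nu$ gives (3). ∎

**Proof of Lemma 2.** Put $s=\|b\|$. The bound on $\|v\|$ gives $m\le s/B$. For $z\in\mathcal B_{d/2}(z_0)$ and $|\lambda|\le4s/r$, define

$$
F(z,\lambda)=\pi\big(z-(b+\lambda o)/\rho\big)-\pi(z)-m.
$$

All arguments of $\pi$ here lie in $\mathcal B_d(z_0)$. Since $o$ is outward, $F$ increases in $\lambda$ with slope between $r/(2\rho)$ and $1/\rho$. Also $|F(z,0)|\le2s/\rho$, and $F$ is 2-Lipschitz in $z$. Hence $\lambda(z)$ exists, is unique, and is $(4\rho/r)$-Lipschitz.

The request $a=b+\lambda(z)o$ has norm at most $5s/r$. Since $\pi(z)\ge d/2$, we have $2\|a\|^2/(\rho^3\pi(z))\le m$, so $a$ is safe. By induction, all nominal states and requested points lie within $5\|v\|/r+\Xi\le d/2$ of $z_0$.

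To bound the change in depth, let $\phi(x)=\pi(z+xa)$ and $\Delta=\phi(0)-\phi(1)$. The function $\phi$ is concave and $\phi(-1/\rho)=\phi(0)+m$. It follows that

$$
\Delta\ge\rho m,\qquad\phi(1-1/\rho)\ge\phi(0)+(1-\rho)m.
$$

Therefore

$$
F(z+a,\lambda(z))=\phi(1-1/\rho)-\phi(1)-m\ge\Delta-\rho m\ge0.
$$

As the slope of $F$ in $\lambda$ is at most $1/\rho$, this gives

$$
0\le\Delta\le\rho m+\frac{\lambda(z)-\lambda(z+a)}{\rho}.
$$

The next nominal state is within $\xi_t$ of $z+a$. Summing over the $B$ rounds and using the Lipschitz bound on $\lambda$ yields

$$
\sum\Delta\le\rho mB+\frac{8s}{r\rho}+\frac{4\Xi}{r}\le C(s+\Xi).
$$

The actual loss of depth differs from $\sum\Delta$ by at most $\Xi$. ∎

## B Analysis for RetreatOCO

We use the standard bound that OGD, started at the origin in a convex subset of $\mathcal B_1(0)$, has regret at most $1/(2\eta)+\eta T/2$ for 1-Lipschitz convex losses (Hazan, 2016).

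**Proof of Theorem 2.** Let $\omega(k)=\max\{\epsilon,\min\{1,\beta k\}\}$, so that $\pi(q_t)\ge r\,\omega(k_t)$. Call a round *blocked* if $k_t$ increases.

We first show by induction that every request is safe. If the requests before round $t$ were safe, then $\|\hat y_{t-1}-q_{t-1}\|\le2\epsilon/M$, and so

$$
\pi(\hat y_{t-1})\ge r\,\omega(k_{t-1})/2\ge r\epsilon/2. \tag{4}
$$

In a blocked round the index $t-k_t$ is unchanged. The request then has norm at most $\beta\le\alpha_+\rho r\epsilon/2$, and is safe by (1). In any other round the index advances by at most two. Since $Q\ge\sqrt T$ gives $\eta\le\epsilon/M$, the request has norm at most $2\eta+\beta\le3\epsilon/M\le\rho r\epsilon/4\le\sigma_t$.

Next, $\|q_t-u_t\|\le\psi(k_t)$, where $\psi(k)=\min\{2,(\eta+\beta)k\}$. Each decrease of $k_t$ can be matched to a distinct earlier increase between the same two values. Hence

$$
\mathrm{Reg}_T\le\frac1{2\eta}+\frac{\eta T}2+2\epsilon T+E+2\sum_{t\text{ blocked}}\psi(k_t).
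$$

The first four terms are $O(Q)$. A blocked round has $\|w_{t-1}\|\ge\rho\,\pi(\hat y_{t-1})/4$ and $\omega(k_t)\le2\omega(k_{t-1})$. With (4), this gives $\sum_{t\text{ blocked}}\omega(k_t)\le CE$.

If $Q\ge\sqrt{ET}$, there are at most $CE/\epsilon=O(Q)$ blocked rounds, and we are done since $\psi\le2$.

Otherwise $(\tau ET)^{1/3}\le Q<\sqrt{ET}$. This forces $\tau<T$, so $\alpha=1/\tau$ and $\eta/\beta=\tau T/Q^2$. Since $\psi(k)\le2(1+\eta/\beta)\,\omega(k)$, the last sum is at most $CE(1+\tau T/Q^2)=O(Q)$. ∎

## C Analysis for SlidingOCO

In this appendix, $c$ and $C$ do not depend on $M$. We use two standard properties of FTRL with a $(1/\eta)$-strongly convex regularizer of range $A$ and linear losses $g_j$ (Shalev-Shwartz, 2012). Consecutive iterates differ by at most $\eta\|g_j\|$, and the regret is at most $A+\eta\sum_j\|g_j\|^2$. Set $p_0=0$ and $\delta_0=1$.

### C.1 Stability of the Targets

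**Lemma 3.** *For every stage $j$, we have $\|p_j-p_{j-1}\|\le4\epsilon/M$ and*

$$
\Big|\log\frac{\delta_j}{\delta_{j-1}}\Big|\le\min\Big\{\frac CM,\ \frac{4B}{M}\Big(\frac{2\delta_j}{E}+\frac1\tau\Big)\Big\}.
$$

**Proof.** The case $j=1$ is trivial, since $p_1=0$. For $j\ge2$ we have $\|G_j-G_{j-1}\|\le2B$, so $\|p_j-p_{j-1}\|\le2B\eta\le4\epsilon/M$. All targets have $\delta_j\ge\epsilon$, which gives the bound $C/M$.

The optimality condition for $p_j$ is

$$
-G_j-p_j/\eta\in\Lambda_j\,\partial\gamma(p_j),
$$

where $\Lambda_j\ge-\Phi'(\delta_j)$, with equality if $\delta_j>\epsilon$. If $p_j\ne0$, every $\nu\in\partial\gamma(p_j)$ has $h(\nu)=1$. If $p_j=0$, then $\Lambda_j=0$. In both cases $\Lambda_j=h(-G_j-p_j/\eta)$. Since $h$ is 1-Lipschitz, $|\Lambda_j-\Lambda_{j-1}|\le4B$.

Now $-\Phi'(\delta_j)=\min\{\Lambda_j,-\Phi'(\epsilon)\}$, so $|\Phi'(\delta_j)-\Phi'(\delta_{j-1})|\le4B$. Integrating $\Phi''$ between $\delta_{j-1}$ and $\delta_j$, and using $\delta_{j-1}\le2\delta_j$, gives the second bound. ∎

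### C.2 Tracking the Targets

We need two geometric facts.

**(G1)** Suppose two points of $\mathcal Y$ lie on a ray from the origin, and both have depth at most $r/2$. Then between them $\pi$ decreases along the ray at rate at least $r/2$. This follows from concavity, since $\pi(0)\ge r$ and $\mathcal Y\subseteq\mathcal B_1(0)$.

**(G2)** If $p\in\mathcal Y$ has $\pi(p)\le r/4$, then $\pi$ decreases in the direction $p/\|p\|$ at rate at least $r/2$ from every $z\in\mathcal B_{r/8}(p)$. Indeed, a vector $\nu$ attaining $\pi(z)$ has $\langle\nu,z\rangle\le\pi(z)-r\le-5r/8$, and so $\langle\nu,p\rangle\le-r/2$.

Let $q_j$ be the plan at the end of stage $j$, with $q_0=0$. Let $\Xi_j$ and $E_j$ be the sums of $\xi_t$ and of $\|w_{t-1}\|$ over the rounds of stage $j$. A completed stage *fails* if $q_j\ne p_j$. Only shallow stages can fail.

**Lemma 4.** *Every completed stage satisfies*

$$
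q_j=\mu_jp_j,\qquad0<\mu_j\le2,\qquad\frac r2\le\frac{\pi(q_j)}{\delta_j}\le2,\qquad\|q_j-p_j\|\le\frac{4\delta_j}r. \tag{5}
$$

*Throughout stage $j$ the nominal state is within $5\delta_j/r$ of $p_j$. Every failed stage has $E_j\ge cB\delta_j$.*

**Proof.** Property (5) holds for $j=0$. Assume the lemma holds for all stages before $j$.

*Motion within the stage.* The plan starts within $\Xi_{j-1}\le2\epsilon/M$ of $q_{j-1}$. By (5) and Lemma 3, its starting depth $d$ lies in $[r\delta_j/3,3\delta_j]$, and it starts within $5\delta_j/r$ of $p_j$.

In a shallow stage, the ball of radius $d$ around the starting point lies within $8\delta_j/r\le r/8$ of $p_j$. So $p_j/\|p_j\|$ is outward by (G2). Also $\|v_j\|\le10\epsilon/M$, so Lemma 2 applies. The slide moves the plan by at most $C\epsilon/M$ and leaves it at a multiple $q'$ of $p_j$. This multiple is positive because $\|p_j\|\ge r/2$.

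Pursuit requests are safe by condition (i), so the nominal state stays within $\Xi_j$ of the plan. In either kind of stage, pursuit follows a segment from a point within $C\epsilon/M$ of $q_{j-1}$ to $p_j$. By concavity of $\pi$, the plan and the nominal state have depth at least $r\delta_j/3$ throughout the stage. Both also remain within $5\delta_j/r$ of $p_j$.

*Cost of a failure.* Call a pursuit round *quiet* if $\|w_{t-1}\|\le\rho r\delta_j/12$. A quiet round has $\sigma_t\ge\rho r\delta_j/6$. The plan therefore reaches $p_j$ after at most $\lceil30/(\rho r^2)\rceil\le B/2$ quiet rounds. A failed stage has at least $B/2$ pursuit rounds that are not quiet, so $E_j\ge cB\delta_j$.

*Restoring (5).* If $q_j=p_j$, then (5) is immediate. Suppose the stage fails. Let $V_j$ be the distance from $\log(\pi(q_j)/\delta_j)$ to the interval $[\log r,0]$. This interval contains $\log(\pi(p_j)/\delta_j)$, so $V_i=0$ for every stage $i$ that does not fail.

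By Lemmas 2 and 3, the numbers $\log(\pi(q')/\delta_j)$ and $\log(\pi(q_{j-1})/\delta_{j-1})$ differ by at most

$$
\chi_j=C\Big(\frac{\|v_j\|}{B\delta_j}+\frac{\Xi_{j-1}+\Xi_j}{\epsilon}+\frac{B\delta_j}{ME}+\frac{B}{M\tau}\Big). \tag{6}
$$

Since the stage fails, every pursuit round uses all of its slack. By (1), the plan moves at least $c\alpha_+B\delta_j$ along the ray toward $p_j$. By (G1), its log-depth moves at least $c\alpha_+B$ toward $\log\pi(p_j)$, without passing it. Thus

$$
V_j\le\max\{0,\ V_{j-1}+\chi_j-c\alpha_+B\}. \tag{7}
$$

Consider any $k$ failed stages up to and including $j$. We have $\sum B\delta_i\le CE$ over these stages, $\sum\Xi_i\le2\epsilon/M$ over all stages, and $\|v_i\|\le10\delta_i/M$. Hence

$$
\sum\chi_i\le\frac CM\Big(1+\frac kB+\frac{kB}{\tau}\Big).
$$

The choice of $Q$ lets us absorb the term $k/B$.

- If $Q^5\ge ET^3$, then $B^2\epsilon\ge E$, and so $k\le CE/(B\epsilon)\le CB$.
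- Otherwise $Q^4\ge\tau T^2$. Then $B^2\ge\tau$, and so $k/B\le kB/\tau$.

Unrolling (7) back to the last stage with $V_i=0$ shows that either $V_j=0$ or, for some $k\le T/B$,

$$
V_j\le\frac CM\Big(1+\frac{kB}\tau\Big)-c\alpha_+kB.
$$

If $\tau=T$, then $kB/\tau\le1$. If $\tau<T$, then $\alpha_+=1/\tau$, and for large $M$ the negative term dominates the term $CkB/(M\tau)$. In both cases $V_j\le C/M\le\log2$.

This proves the depth bound in (5), and (G1) then gives the distance bound. Finally, $\mu_j\le2$ because $\gamma(q_j)\le1$ and $\gamma(p_j)\ge1/2$. ∎

### C.3 Regret Bounds

**Proof of Theorem 3.** Call the first $2B$ rounds of each stage *regular*. On regular rounds, the targets have regret against any point of $\mathcal Y$ at most

$$
\frac1{2\eta}+ME\log\Big(1+\frac\tau E\Big)+2\eta BT+\epsilon T=O(Q).
$$

We add the distance from the nominal state to the target. If stage $j-1$ did not fail, this distance is at most $C\epsilon/M$ throughout stage $j$. Such stages contribute $O(Q)$ in total. If stage $j-1$ failed, the regular rounds of stage $j$ contribute at most $10B\delta_j/r\le CE_{j-1}$, by Lemmas 3 and 4.

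Irregular rounds occur only in deep stages, before the plan arrives. At most $B/2$ rounds before arrival are quiet. So the irregular rounds of such a stage number at most its non-quiet rounds, of which there are at most $CE_j/\delta_j\le CE_j$. Each costs at most $2$.

Replacing nominal states by actual states adds at most $E$. The total is $O(Q)$. ∎

**Proof of Proposition 1.** Take $r=1$, and write $E$ for $E'$, so that $E\ge\sqrt T$. There are no deficits, and $\tau=T$. The proof of Theorem 3 used the minimum in its choice of $Q$ only to sum the first term of (6). We replace that term.

In a shallow stage $\pi(y)=1-\|y\|$ has a bounded Hessian at all relevant points. In the proof of Lemma 2 we then have $\Delta\le\rho m+C\|a\|^2$. The slide loses depth at most $C\|v\|^2/(Bd)$, and the first term of (6) improves to $\|v_j\|^2/(B\delta_j^2)$.

By symmetry, $p_j=-(1-\delta_j)G_j/\|G_j\|$. Since $\delta_j\ge\epsilon\ge E/T$, in a shallow stage

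$$
\|G_j\|\ge-\Phi'(\delta_j)\ge\int_{\delta_j}^1\frac{ME}{2x^2}\,dx\ge\frac{ME}{4\delta_j}.
$$

The direction of the target thus changes by at most $4B/\|G_j\|\le CB\delta_j/(ME)$ between stages $j-1$ and $j$. Lemma 3 gives the same bound for the change in its norm. Hence $\|v_j\|\le CB\delta_j/(ME)$.

The improved term is at most $CB/(M^2E^2)$. Over at most $T/B$ completed stages it sums to at most $C/M^2$, as required. ∎

## D Proofs for Section 4

To *pin* with parameter $\alpha'\in[\alpha,1/2]$ means to displace $\hat y_t$ by $(1-\alpha')\kappa\,\pi(\hat y_t)$ toward a nearest boundary point. Since $\pi(\hat y_t)\le(1+\rho)\pi(y_{t-1})$, pinning gives

$$
\pi(y_t)=\frac{1+\alpha'\rho}{1+\rho}\,\pi(\hat y_t)\le(1+\alpha'\rho)\,\pi(y_{t-1}),\qquad\|w_t\|\le2\pi(y_{t-1}). \tag{8}
$$

An *attack* is a run of $L\le\tau/2$ rounds of pinning with $\alpha'=\alpha_+$. We have $(1+\alpha_+\rho)^L<2$. So an attack that starts at depth at most $d$ keeps the depth at most $2d$, and spends at most $4dL$ of the budget.

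### D.1 Arbitrary State Spaces

**Proof of Theorem 4.** It suffices to obtain each term separately. Losses $\pm\langle e,y\rangle$, with a fixed unit vector $e$ and independent random signs, give the usual $\Omega(\sqrt T)$ bound.

For $\Omega(E)$ we follow BPR and use the loss $\|y\|$. Whenever $\|\hat y_t\|\le r/2$, push away from the origin by $\kappa rE/(4T)$. This is admissible, and every round has at least that much loss.

For the other terms, let $f$ be $r/4$ times the distance to a fixed supporting hyperplane. On $\mathcal Y$ we have $f\ge r\pi/4$, $\min f=0$, and $f(0)\le r/4$. Note also that $\pi(y)\le r/2$ implies $\|y\|\ge r/2$.

*The logarithmic term.* We may assume $\tau\ge100E$. Play $f$ until the first $t\in[\sqrt{E\tau},\tau/2]$ with $\pi(y_t)\le rE/(4t)$. Then attack for $t$ rounds with loss $\|y\|$, and play zero losses afterwards. The attack spends at most $E$ and keeps the depth at most $r/2$. Regret against the origin is at least

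$$
rt/2-rt/4\ge r\sqrt{E\tau}/4=\Omega(E\log(\tau/E)).
$$

If there is no such $t$, regret is at least the sum of $r^2E/(16t)$ over this range of $t$. That sum is also $\Omega(E\log(\tau/E))$.

*The term $\alpha_-ET$.* Let $\alpha<0$ and $d=\min\{r/2,\ \alpha_-\rho E/2\}$. Play $f$ until the first $t\le T/2$ with $\pi(y_t)\le d$. Then pin with $\alpha'=\alpha$ and play $\|y\|$ until the end. By (8), this spends at most $2d/(\alpha_-\rho)\le E$, and regret against the origin is at least $rT/8$. If there is no such $t$, regret is at least $\lfloor T/2\rfloor rd/4$. Both bounds are $\Omega(\min\{T,\alpha_-ET\})$. ∎

### D.2 State Spaces with a Facet

Fix a unit vector $e$ parallel to the facet, and let $I=\{p+ue:|u|\le\ell/2\}$. Write $\bar y$ for the component of $y-p$ parallel to the facet. We use the losses

$$
f_t(y)=\tfrac13\big(2\,\mathrm{dist}(y,I)+g_t\langle e,y-p\rangle\big),\qquad g_t\in\{-1,0,1\}.
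$$

For $y\in\mathcal B_{3\ell}(p)$, let $\zeta(y)$ be $\langle e,y-p\rangle$ clipped to have absolute value at most $\max\{2\ell-\|\bar y\|,0\}$. On this ball $\zeta$ is a 1-Lipschitz function of $\bar y$. Elsewhere set $\zeta=0$. Then

$$
3f_t(y)\ge g_t\,\zeta(y),\quad\text{with equality on }I. \tag{9}
$$

Indeed, no clipping occurs when $\|y-p\|\le\ell$. For other $y$ we have $2\,\mathrm{dist}(y,I)\ge\|y-p\|\ge|\langle e,y-p\rangle-\zeta(y)|$.

**Lemma 5.** *During an attack of length $L$ that starts at depth at most $d<\ell/8$, we have $\sum_t|\zeta(y_t)-\zeta(y_{t-1})|\le4d\sqrt L$.*

**Proof.** Let the attack start after round $t_0$, and put $\Pi_t=\pi(y_t)/(1+\alpha_+\rho)^{t-t_0}$. By (8), this sequence is nonincreasing, and it starts at a value at most $d$.

Consider a round in which $\zeta$ changes. One of $y_{t-1}$ and $y_t$ is within $2\ell+2d$ of $p$. The points $y_{t-1}$, $\hat y_t$, and $y_t$ are within $6d$ of each other, so all three lie in the interior of $\mathcal B_{3\ell}(p)$. There, depth equals height above the facet, and $w_t$ is normal to the facet.

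Put $x=\pi(y_{t-1})$ and $s=\|\bar y_t-\bar y_{t-1}\|$. Since the state moved, $x>0$. We have

$$
\pi(\hat y_t)\le x+\sqrt{\rho^2x^2-s^2}\le(1+\rho)\Big(x-\frac{s^2}{4x}\Big).
$$

With (8) and $x\le2d$, this gives $\Pi_t\le\Pi_{t-1}-s^2/(16d)$. The squared increments of $\zeta$ therefore sum to at most $16d^2$. The claim follows from Cauchy–Schwarz. ∎

**Proof of Theorem 5.** Let $N=c_0W$ for a small constant $c_0$. By Theorem 4 we may assume $N\ge\max\{E,\sqrt T\}$.

*Parameters.* Put $d=N/T\le c_0$ and $H_0=E/(4d)\le T/4$. The four terms of $W$ give, in order,

$$
H_0^2\ge\frac{N^2}{16c_0^4},\qquad\tau H_0\ge\frac{N^2}{4c_0^3},\qquad H_0\ge\frac{(dN)^2}{4c_0^5},\qquad\tau\ge\frac{(dN)^2}{c_0^4}.
$$

Obtain $H$ and $L$ by rounding $H_0$ and $\min\{H_0,\tau/2\}$ down to powers of two. For small $c_0$ we then have

$$
LH\ge2N^2,\qquad\sqrt L\ge256\,dN/\ell\ge1.
$$

Let $B$ be the power of two in $[N^2/H,\,2N^2/H)$. Then $1\le B\le L\le H$, and $B\le2N$ since $H\ge N$. Put $\eta=\ell/(8N)$, so that $\eta B\le\ell/4$.

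*The adversary.* The adversary alternates between waiting and attacking. While waiting, it uses $g_t=0$ and no disturbances. After a waiting round with $\mathrm{dist}(y_t,I)\le d$, it launches an attack of length $L$, provided that $L$ rounds remain.

Attacks are divided into blocks of length $B$, numbered consecutively across all attacks. Set $u_1=0$. Throughout block $k$, the adversary uses the sign $g^{(k)}\in\{\pm1\}$ of $\zeta(y)-u_k$, where $y$ is the state just before the block. It then sets $u_{k+1}=u_k-\eta Bg^{(k)}$.

The adversary stops when $|u_{k+1}|\ge\ell/4$, or when it has completed $H/L$ attacks. After stopping, it uses zero losses and no disturbances. It spends at most $4dH\le E$.

*The regret.* Let $K$ be the number of blocks played, and let $u=u_{K+1}$. Since $\eta B\le\ell/4$, the comparator $p+ue$ lies in $I$. Expanding $(u_{k+1}-u)^2$ and summing over $k$ gives

$$
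\sum_{k=1}^KBg^{(k)}(u_k-u)=\frac{u^2}{2\eta}+\frac{K\eta B^2}2.
$$

Let $P_k$ be the total variation of $\zeta$ during block $k$. By the choice of sign, $g^{(k)}(\zeta(y_t)-u_k)\ge-P_k$ throughout that block. By Lemma 5,

$$
B\sum_kP_k\le B\cdot\frac HL\cdot4d\sqrt L\le\frac{8dN^2}{\sqrt L}\le\frac{\ell N}{32}.
$$

Combining these with (9), we obtain

$$
3\,\mathrm{Reg}_T\ge2\sum_{t\text{ waiting}}\mathrm{dist}(y_t,I)+\frac{u^2}{2\eta}+\frac{K\eta B^2}{2}-\frac{\ell N}{32}.
$$

One of the three nonnegative terms is large.

- If $|u|\ge\ell/4$, the second term is at least $\ell N/4$.
- If all attacks were completed, then $KB=H$ and the third term is at least $\ell N/16$.
- Otherwise the adversary never stopped. At most $H$ rounds were spent attacking, and at most $H/L+L$ waiting rounds had $\mathrm{dist}(y_t,I)\le d$. This leaves at least $T-3H\ge T/4$ waiting rounds at distance greater than $d$, so the first term is at least $N/2$.

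Hence $\mathrm{Reg}_T\ge\ell N/96$ on every trajectory. ∎

### D.3 Unknown Budgets

**Proof of Proposition 2.** Let $d=9N/T$, and wait as in the previous proof. By the algorithm's undisturbed guarantee and Markov's inequality, with probability at least $1/2$ some $t\le T/2$ has $\mathrm{dist}(y_t,I)\le d$.

After the first such round, launch a single attack of length

$$
L=\Big\lfloor\min\Big\{\frac E{4d},\ \frac{\ell^2}{256d^2}\Big\}\Big\rfloor.
$$

The range of $N$ ensures that $d<\ell/8$ and $1\le L\le T/2$. Throughout the attack, use the sign $g\in\{\pm1\}$ of $\zeta(y_t)$. Play zero losses afterwards.

By Lemma 5, $\zeta$ changes by at most $\ell/4$ during the attack. By (9), regret against $p-g\ell e/2$ is then at least $\ell L/12$. If no attack occurs, regret is nonnegative. The expected regret is therefore $\Omega(L)=\Omega(\min\{ET/N,\,T^2/N^2\})$. ∎
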